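# Depth Reverses the Advantage of Neural Networks with Weight Decay for Estimating Functions with Singularity on Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks (DNNs) with few nonzero weights estimate piecewise smooth functions at the minimax rate, which linear estimators cannot do. Practical networks are instead wide and are regularized by weight decay. We determine the convergence rate of this estimator, up to logarithms, for ReLU networks of unlimited width with any fixed number $L\ge3$ of hidden layers. The error is measured at both fresh and observed inputs. We show three things. (i) The regularization path has a polynomial gap: a global minimizer either blurs the singularity or memorizes the noise. (ii) With the best tuning, the exponent of the rate is an explicit function of depth and smoothness that decays like $1/L$. The network beats all linear estimators below a critical depth and loses to a histogram above it. (iii) The same objective has local minimizers with a polynomially faster, depth-free rate, and no penalty based on the weight norm improves on them.

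## 1 Introduction

Nonparametric regression is a standard setting in which to ask why deep learning outperforms older methods. We observe i.i.d. pairs $(X_i,Y_i)\in[0,1]^D\times\mathbb R$ with
$$Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where $\xi_i$ is Gaussian noise independent of $X_i$.

Imaizumi and Fukumizu (2022) took $f^*$ to be $\beta$-smooth except for jumps across $\alpha$-smooth hypersurfaces. They proved that least squares over DNNs nearly attains the minimax rate, and they attributed this to depth. Their networks are limited in the *number* of weights. The *size* of the weights is almost free, so a sharp step costs almost nothing.

Practice does the opposite. The width is large, and one minimizes
$$\frac1n\sum_{i=1}^n\bigl(Y_i-g_\theta(X_i)\bigr)^2+\frac{\lambda}{L+1}\|\theta\|_2^2\tag{2}$$
over networks $g_\theta$ with $L$ hidden layers. This paper asks whether the advantage of DNNs survives under (2), and whether depth still helps.

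The answer is expressed through
$$s_d=\frac d2+\frac6{d+3},\qquad s=s_D,\qquad \Gamma=\max\Bigl\{1,\ \frac{s_{D-1}}{\alpha},\ \frac{s-\beta}{2\beta}\Bigr\}.\tag{3}$$
Up to logarithms, the worst-case squared error is $n^{-\gamma}$, with $\gamma$ as follows.

| Estimator | Exponent $\gamma$ |
|---|---|
| Sparse DNN (minimax; Imaizumi and Fukumizu) | $\gamma_{\rm mm}=\min\{\frac{2\beta}{2\beta+D},\frac{\alpha}{\alpha+D-1}\}$ |
| Global minimizer of (2), best $\lambda$ | $\gamma_L=\dfrac{2s}{D(L+1+2\Gamma)}$ |
| Best penalty based on the weight norm | $\gamma_*=\dfrac{2s}{2s+D+2D\Gamma}$ |
| Best linear estimator | $\dfrac1{D+1}$ |

Our first contribution is the second row, with matching upper and lower bounds. Every additional layer strictly worsens the rate, even when $f^*$ is the indicator of a half-space. For example, take $D=4$ with smooth pieces and boundaries. Then $\gamma_L=10/(7L+21)$, which exceeds the linear exponent $1/5$ for $L=3,4$ and falls below it for $L\ge5$.

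Our second contribution is the third row. This rate is attained by a local minimizer of (2), so exact optimization is polynomially harmful.

The reason is a competition between two prices. Measure a network by the product $R$ of the Frobenius norms of its layers. Resolving $f^*$ to squared error $\delta$ costs $R\approx\delta^{-\Gamma}$, and interpolating the noise costs $R_n=n^{s/D}$. At intermediate $R$, fitting the noise lowers the loss by $(R/R_n)^{\tau}$ with $\tau>2/3$, while the penalty grows only like $R^{2/(L+1)}$. So once fitting some noise is profitable, fitting all of it is more profitable. Preventing this requires a large $\lambda$, which blurs the singularity.

In the memorizing phase we show that the error at the observed inputs is large. We do not determine the error at fresh inputs in that phase (Remark 10).

### 1.1 Related Studies

Rates for networks with a limited number of weights are given by Schmidt-Hieber (2020). For singular functions they are given by Petersen and Voigtlaender (2018) and Imaizumi and Fukumizu (2022).

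With one hidden layer, weight decay is a convex penalty. Sharp results are known for continuous targets (Bach, 2017; Parhi and Nowak, 2023; Siegel and Xu, 2024).

For deep networks of unlimited width, Golowich et al. (2018) bound the Rademacher complexity. Jiao et al. (2023) and Yang and Zhou (2023) give upper bounds for Hölder targets under a norm constraint. A recent preprint (arXiv:2612.20642) shows that an extra hidden layer lowers the norm needed for such targets. Nakhleh and Nowak (2026) place the entropy exponent of deep variation classes between $2D/(D+3)$ and $2$. Our analysis needs sharp estimates of these two kinds. They serve as tools (Lemmas 1 and 2), and we prove them in full.

Zhang and Wang (2023) find that depth *improves* weight decay for sums of narrow parallel networks. Fully connected networks turn out to behave in the opposite way. The concavity of the deep penalty is well known (Neyshabur et al., 2015; Ongie and Parhi, 2026), and it causes an abrupt collapse to zero in deep linear networks (Ziyin et al., 2022). We know of no earlier matching bounds for the deep estimator (2) on singular functions.

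### 1.2 Paper Organization

Sections 2 and 3 define the estimators and the targets. Section 4 gives the rates, Section 5 compares estimators, and Section 6 concludes. Proofs are in the appendix.

### 1.3 Notation

Let $I=[0,1]$, $\langle u,v\rangle_n=n^{-1}\sum_iu(X_i)v(X_i)$ and $\|u\|_n^2=\langle u,u\rangle_n$. Covering numbers are written $\mathcal N$, and "dyadic" numbers are powers of two.

Constants $c,C$ depend only on the fixed parameters of the model, including $L$. We write $a\lessapprox b$ for $a\le C(\log n)^Cb$, and $a=\tilde\Theta(b)$ when this holds in both directions. "With high probability" means with probability at least $1-Cn^{-1/2}$. Throughout, $n$ is large.

## 2 Deep Neural Networks with Weight Decay

Let $\eta(t)=\max\{t,0\}$ and $\tilde x=(x,1)$. For matrices $\theta=(A_1,\dots,A_{L+1})$ of arbitrary compatible sizes, put
$$g_\theta(x)=A_{L+1}\,\eta\bigl(A_L\cdots\eta(A_1\tilde x)\bigr),\qquad\|\theta\|_2^2=\sum_\ell\|A_\ell\|_F^2 .$$
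Biases are carried by constant neurons. Let $\mathcal G_L(R)$ be the closure in $C(I^D)$ of $\{g_\theta:\prod_\ell\|A_\ell\|_F\le R\}$, and set
$$\rho_L(f)=\inf\{R:f\in\mathcal G_L(R)\},\qquad\kappa=\frac2{L+1}.$$
Functions in $\mathcal G_L(R)$ are $R$-Lipschitz and bounded by $CR$, so the set is compact.

Rescaling the layers without changing $g_\theta$, the least value of $\|\theta\|_2^2/(L+1)$ is $(\prod_\ell\|A_\ell\|_F)^\kappa$. Placing networks in parallel, and writing $f=\eta(f)-\eta(-f)$, gives
$$\rho_L(f+g)^\kappa\le\rho_L(f)^\kappa+\rho_L(g)^\kappa,\qquad\rho_{L+1}(f)\le2\rho_L(f).\tag{4}$$

We also use the description of Chen (2023). A *ladder* starts from $U_0=\{a\cdot\tilde x:\|a\|_2\le1\}$. It chooses finitely supported probability measures $\pi_\ell$ on $U_{\ell-1}$ and sets
$$U_\ell=\Bigl\{\int a(z)\,\eta(z)\,d\pi_\ell(z):\int a^2\,d\pi_\ell\le1\Bigr\}.\tag{5}$$
The union of $U_L$ over all ladders is the set of networks with $\prod_\ell\|A_\ell\|_F\le1$. The masses of $\pi_\ell$ are the squared row norms of $A_\ell/\|A_\ell\|_F$.

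### 2.1 Regression Problem and Estimators

In (1), $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$. The law $P_X$ of $X_i$ has a density bounded above and away from zero. Let $\hat f_\lambda$ be any minimizer of
$$\mathcal L_\lambda(f)=\|Y-f\|_n^2+\lambda\rho_L(f)^\kappa .$$

This covers finite networks. The values of $U_\ell$ at the inputs depend only on the matrix $\int\eta(z(X_i))\eta(z(X_j))\,d\pi_\ell(z)$. By Carathéodory's theorem and compactness, every $f$ therefore agrees at the inputs with a network of widths at most $n^2+1$ and norm product at most $\rho_L(f)$. Hence, if all hidden widths exceed $n^2$, each global minimizer of (2) is an $\hat f_\lambda$.

Predictions are truncated after training: $\bar f=\max\{-\log n,\min\{f,\log n\}\}$. The error of $f$ is
$$\mathcal E(f)=\|\bar f-f^*\|_{L^2(P_X)}^2+\|\bar f-f^*\|_n^2 .$$
We write $\bar f_\lambda$ for the truncation of $\hat f_\lambda$. Truncation only decreases errors, so our lower bounds also hold without it.

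## 3 Functions with Singularity

Let $H^\beta_F$ be the ball of radius $F\ge1$ in the Hölder norm of order $\beta$, and fix $J\ge1$. The class $\mathcal F_{\alpha,\beta}$ consists of the functions
$$f^*(x)=\sum_{t\in\{\pm1\}^J}f_t(x)\prod_{j=1}^J\mathbf 1\{t_j(x_{d_j}-h_j(x_{-d_j}))>0\},$$
where $f_t\in H_F^\beta(I^D)$, $h_j\in H_F^\alpha(I^{D-1})$ and $d_j\in\{1,\dots,D\}$. This is the class of Imaizumi and Fukumizu (2022) with the largest number of pieces. Our lower bounds use only two pieces.

**Assumption 1.** $L\ge3$ and $\alpha,\beta\ge1$. Either $D\ge4$, or $D=3$ and $\alpha\ge s_2=11/5$.

This assumption is in force in all theorems.

## 4 Generalization Error under Weight Decay

We first determine the prices of the singularity and of the noise. We then balance them.

### 4.1 Approximation Result

Two preparatory lemmas identify $s_d$ as the effective smoothness of the networks.

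**Lemma 1 (Covering bound).** *Let $d\ge3$, $K\in\mathbb N$, $m=2^{Kd}$ and $A\ge1$. Let $\nu$ be a probability measure on $I^d$ that gives mass at most $A/m$ to each dyadic cube of side $2^{-K}$. Then the class $\mathcal G_L(1)$ in $d$ variables satisfies*
$$\log\mathcal N\bigl(\Lambda m^{-s_d/d},\mathcal G_L(1),L^2(\nu)\bigr)\le\Lambda m,\qquad\Lambda=C(AK)^C.$$

**Lemma 2 (Patterns on a grid).** *Fix $d\ge1$ and $\psi_1,\dots,\psi_d\in C_c^2(\mathbb R)$. For $N\ge1$ and $|c_k|\le1$, the function $T(x)=\sum_{k\in\mathbb Z^d}c_k\prod_i\psi_i(Nx_i-k_i)$ on $I^d$ satisfies $\rho_2(T)\le CN^{s_d}\log^{d/2}(2N)$.*

**Theorem 3 (Price of a singularity).**

(i) *For every $f^*\in\mathcal F_{\alpha,\beta}$ and $\delta\in(0,1]$ there is $g_\delta$ with*
$$\|g_\delta\|_\infty\le F+1,\qquad\|g_\delta-f^*\|_{L^2}^2\le C\delta,\qquad\rho_L(g_\delta)\le C\delta^{-\Gamma}\log^C(2/\delta).$$

(ii) *For every $R\ge2$ there is $f^*\in\mathcal F_{\alpha,\beta}$ such that $\|\bar f-f^*\|_{L^2}^2\ge cR^{-1/\Gamma}\log^{-C}R$ for all $f\in\mathcal G_L(R)$. If $\Gamma=1$, one can take $f^*=\mathbf 1\{x_D>1/2\}$ for all $R$.*

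The three terms of $\Gamma$ come from the sharpness of the jump, the shape of the hypersurface and the functions inside the pieces.

**Theorem 4 (Price of the noise).** *Let $R_n=n^{s/D}$. With high probability, every $y\in[-1,1]^n$ admits an $f$ with $f(X_i)=y_i$ for all $i$ and $\rho_L(f)\lessapprox R_n$.*

Theorem 5(ii) shows that this order is sharp.

### 4.2 Generalization Result

Define
$$\lambda_n=R_n^{-\kappa},\qquad\delta_\lambda=\lambda^{1/(1+\kappa\Gamma)},\qquad\text{so that}\quad\delta_{\lambda_n}=n^{-\gamma_L}.$$

**Theorem 5 (Phase transition).** *There is a constant $b$ such that, for each $f^*\in\mathcal F_{\alpha,\beta}$, the following hold with high probability, simultaneously for all $\lambda>0$ and all minimizers $\hat f_\lambda$.*

(i) *If $\lambda_n\log^bn\le\lambda\le1$, then $\mathcal E(\hat f_\lambda)\lessapprox\delta_\lambda$ and $\rho_L(\hat f_\lambda)\lessapprox\delta_\lambda^{-\Gamma}$.*

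(ii) *If $\lambda\le\lambda_n\log^{-b}n$, then $\|Y-\hat f_\lambda\|_n^2\le1/\log n$ and $\rho_L(\hat f_\lambda)=\tilde\Theta(R_n)$.*

(iii) *For every $\lambda$, either $\rho_L(\hat f_\lambda)\lessapprox n^{\Gamma\gamma_L}$, or else $\rho_L(\hat f_\lambda)=\tilde\Theta(R_n)$ and $\|\bar f_\lambda-f^*\|_n\gtrapprox1$.*

Since $\Gamma\gamma_L<s/D$, global minimizers skip a polynomially long range of norms.

**Corollary 6 (Exact rate).** *For $\lambda_n\log^bn\le\lambda\le1$,*
$$\sup_{f^*\in\mathcal F_{\alpha,\beta}}\mathbb E\|\bar f_\lambda-f^*\|_{L^2(P_X)}^2=\tilde\Theta\bigl(\lambda^{(L+1)/(L+1+2\Gamma)}\bigr).$$
*With the infimum taken over all data-dependent choices $\hat\lambda>0$,*
$$\inf_{\hat\lambda}\ \sup_{f^*\in\mathcal F_{\alpha,\beta}}\mathbb E\,\mathcal E(\hat f_{\hat\lambda})=\tilde\Theta(n^{-\gamma_L}).$$

### 4.3 Local Minimizers and a Lower Bound for All Norm Penalties

The best norm lies inside the skipped range. Call $f$ *efficient* if $\rho_L(f)<\infty$ and no function of smaller $\rho_L$ has smaller training loss. This includes the minimizers under any norm constraint or any nondecreasing penalty of $\rho_L$, however it is tuned.

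**Theorem 7 (Depth-free rate).**

(i) *There is a constant $b$ with the following property. Let $f^*\in\mathcal F_{\alpha,\beta}$, let $n^{-\gamma_*}\log^bn\le\delta_\lambda\le1$, and let all hidden widths exceed $n^2$. With high probability, (2) has a local minimizer $\theta$ such that $g_\theta$ is efficient and $\mathcal E(g_\theta)\lessapprox\delta_\lambda$.*

(ii) *For each $n$ there is $f^*\in\mathcal F_{\alpha,\beta}$ such that, with high probability, every efficient $f$ has $\mathcal E(f)\gtrapprox n^{-\gamma_*}$.*

Thus the generalizing solution persists as a local minimizer well below $\lambda_n$, where every global minimizer memorizes.

## 5 Comparison with Other Estimators

### 5.1 Linear Estimators

A linear estimator has the form $\hat f^{\rm lin}=\sum_i\Upsilon_i(\cdot\,;X_1,\dots,X_n)Y_i$. Kernel ridge regression and Gaussian process regression are examples. Imaizumi and Fukumizu (2022), following Korostelev and Tsybakov (1993), give the lower bound $n^{-\alpha/(2\alpha+D-1)}$. Its value at $\alpha=1$ is in fact the rate for all $\alpha$. The proof is a standard Hilbert–Schmidt argument, close to the width bounds of Siegel and Xu (2024).

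**Proposition 8 (Rate of linear estimators).** *Every linear estimator satisfies $\sup_{f^*\in\mathcal F_{\alpha,\beta}}\mathbb E\|\hat f^{\rm lin}-f^*\|_{L^2(P_X)}^2\ge cn^{-1/(D+1)}$. A histogram attains $\mathbb E\,\mathcal E\le Cn^{-1/(D+1)}$ on $\mathcal F_{\alpha,\beta}$.*

### 5.2 Phase Diagram

**Corollary 9 (Advantage and its reversal).** *Let $L^*=D-2\Gamma+\frac{12(D+1)}{D(D+3)}$.*

(i) *If $L<L^*$, optimally tuned weight decay is polynomially faster than every linear estimator. If $L>L^*$, it is polynomially slower than a histogram in the error $\mathcal E$.*

(ii) *We always have $\gamma_L<\gamma_*\le\gamma_{\rm mm}$. Equality $\gamma_*=\gamma_{\rm mm}$ holds if and only if $\Gamma=(s-\beta)/(2\beta)$.*

Part (i) restates the comparison of $\gamma_L$ with $1/(D+1)$. For (ii), write
$$\frac1{\gamma_L}=\frac Ds\Bigl(\frac{L+1}2+\Gamma\Bigr),\qquad\frac1{\gamma_*}=1+\frac Ds\Bigl(\frac12+\Gamma\Bigr).$$
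The first exceeds the second because $s<D$. The second is at least $1+D/(2\beta)$, with equality exactly in the stated case. It exceeds $1+(D-1)/\alpha$ because $s_d/d$ is decreasing.

In particular, when the hypersurface determines the minimax rate, no norm penalty attains that rate.

**Remark 10 (Limitations).** An interpolant can predict well at fresh inputs if it fits the noise by narrow spikes (Haas et al., 2023). We do not decide whether the memorizing minimizers do so. For the error at fresh inputs alone, Theorems 3 and 5 give the worst-case lower bound $n^{-s/(D\Gamma)}$ for all $\lambda$, up to logarithms. This still excludes minimax optimality for large $\alpha$ and $\beta$. We also do not treat $D=2$ or $L\le2$, and we do not claim that a training algorithm finds the local minimizer of Theorem 7.

## 6 Conclusion

Under weight decay, the norm that sharpens a singularity can also be spent on noise. We computed both prices and obtained the exact exponents. At the global optimum, DNNs keep their advantage over linear estimators only up to an explicit depth. Suitable local minimizers avoid the loss from depth. Attaining the minimax rate of a hypersurface requires a form of complexity control other than the weight norm.

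## Appendix A. Proof Overview

Appendix B derives the statistical results from Lemmas 1 and 2 and Theorems 3 and 4. Appendices C and D prove Lemma 2 and those two theorems. Appendix E proves Lemma 1 and uses no other appendix. Appendix F treats linear estimators.

By Chernoff's bound, with probability $1-O(n^{-2})$,
$$\text{every dyadic cube }Q\text{ of volume at least }1/n\text{ has empirical mass at most }C\log n\cdot\mathrm{vol}(Q).\tag{6}$$
The same holds for a sample of size $2n$.

## Appendix B. Proof of Theorems 5 and 7

Put
$$p=\frac Ds\in(1,2),\qquad\tau=\frac{2p}{2+p}>\frac23>\kappa,\qquad\epsilon_R^2=\min\{1,(R/R_n)^\tau\}.$$
Then $\epsilon_R^2\le\lambda_nR^\kappa$ for all $R$, and $\epsilon_R^{2+p}=R^p/n$ for $R\le R_n$. With $\delta_*=n^{-\gamma_*}$ and $R_*=\delta_*^{-\Gamma}$, we have $\epsilon_{R_*}^2=\delta_*$. Also $\gamma_L<\gamma_*<2/5$.

For a function $f$, we write $u=\bar f-f^*$ and $R=\max\{1,\rho_L(f)\}$.

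### B.1 Uniform Deviation Bounds

**Lemma 11.** *With high probability, every $f$ with $\rho_L(f)<\infty$ satisfies*
$$|\langle\xi,u\rangle_n|\lessapprox\epsilon_R^{1+p/2}\|u\|_n^{1-p/2},\tag{7}$$
$$\bigl|\|u\|_n-\|u\|_{L^2(P_X)}\bigr|\lessapprox\epsilon_R.\tag{8}$$

*Proof.* We have $|u|\le2\log n$, and we may assume $\|\xi\|_n\le2\sigma$. Both bounds are then trivial for $R\ge R_n/2$. By a union bound, it suffices to treat $\mathcal U=\{\bar f-f^*:f\in\mathcal G_L(R)\}$ for one dyadic $R\in[1,R_n]$.

On the event (6),
$$\log\mathcal N(t,\mathcal U,\|\cdot\|_n)\lessapprox(R/t)^p\qquad\text{for all }t>0.\tag{9}$$
Indeed, truncation is a contraction, so Lemma 1 with $m\le n$ gives (9) down to a radius $t_0=\tilde\Theta(R/R_n)$. For $t<t_0$, cover each $t_0$-ball of $\mathbb R^n$ by $(3t_0/t)^n$ balls, and use $n\log(3t_0/t)\le Cn(t_0/t)^p$.

By Dudley's bound and Gaussian concentration, with probability $1-O(1/n)$,
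$$\sup\{|\langle\xi,u\rangle_n|:u\in\mathcal U,\ \|u\|_n\le t\}\lessapprox n^{-1/2}R^{p/2}t^{1-p/2}$$
for all dyadic $t\in[1/n,4\log n]$. For $\|u\|_n\le1/n$, use Cauchy–Schwarz and $p>1$. This proves (7).

For (8), let $\|\cdot\|_n'$ be the empirical norm of an independent sample $X_1',\dots,X_n'$. Condition on the unordered pairs $\{X_i,X_i'\}$, and take a $t$-net in $\mathcal U$ for the pooled sample. For each $v$ in the net, Hoeffding's inequality for the random swaps gives
$$\mathrm P\bigl(|\|v\|_n-\|v\|_n'|>t\bigr)\le2\exp\bigl(-nt^2/(8\log^2n)\bigr).$$
Since $n\epsilon_R^2=(R/\epsilon_R)^p\ge1$, the pooled version of (9) permits a union bound at $t=\epsilon_R\log^Cn$. Thus $\sup_{\mathcal U}|\|u\|_n-\|u\|_n'|\le4t$ with probability $1-O(1/n)$.

For any $u$ chosen from the first sample, $\mathbb E(\|u\|_n'-\|u\|_{L^2(P_X)})^2\le4n^{-1}\log^2n$. So this difference is at most $t$ with conditional probability at least $1/2$. Hence the left side of (8) is at most $5t$ on $\mathcal U$, with probability $1-O(1/n)$. ∎

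From now on, $g_\delta$ is the function of Theorem 3(i) for the dyadic number nearest to $\delta$. Bernstein's inequality and Gaussian tail bounds show that, with high probability,
$$\|g_\delta-f^*\|_n^2+|\langle\xi,g_\delta-f^*\rangle_n|\lessapprox\delta\qquad(1/n\le\delta\le1),\tag{10}$$
and also $\max_i|Y_i|\le\log n$ and $\sigma/2\le\|\xi\|_n\le2\sigma$. We work on these events and those of Lemma 11 and Theorem 4. In particular, $\|Y-\bar f\|_n\le\|Y-f\|_n$.

Let $\delta=\delta_\lambda\in[1/n,1]$, so that $\lambda\delta^{-\kappa\Gamma}=\delta\ge\lambda$. Suppose $\mathcal L_\lambda(f)\le\mathcal L_\lambda(g_\delta)$. Expanding the squares and using (10) gives
$$\|u\|_n^2+\lambda R^\kappa\le\Lambda_0\delta+2\langle\xi,u\rangle_n.\tag{11}$$
Then (7) and Young's inequality give
$$\tfrac12\|u\|_n^2+\lambda R^\kappa\le\Lambda_0(\delta+\epsilon_R^2).\tag{12}$$
Here $\Lambda_0$ is a fixed power of $\log n$, taken so large that also $\lambda\rho_L(g_\delta)^\kappa\le\Lambda_0\delta$.

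### B.2 Proof of Theorem 5 and Corollary 6

Take $f=\hat f_\lambda$.

(i) Choose $b$ with $\log^bn\ge2\Lambda_0$. Then $\Lambda_0\epsilon_R^2\le\lambda R^\kappa/2$, and (12) yields $\|u\|_n^2+\lambda R^\kappa\le2\Lambda_0\delta$. Hence $R\lessapprox\delta^{-\Gamma}$ and $\epsilon_R^2\le\delta$. Now apply (8).

(ii) Theorem 4 gives an interpolant $f_0$ of the labels with $\rho_L(f_0)\lessapprox R_n$. Comparison with $f_0$ shows that $\rho_L(f)\le\rho_L(f_0)$ and
$$\|Y-f\|_n^2\le\lambda\rho_L(f_0)^\kappa\le1/\log n$$
if $b$ is large. Then $\|u-\xi\|_n^2\le1/\log n$, so $c\le\|u\|_n\le C$ and $\langle\xi,u\rangle_n\ge c$. By (7), $\epsilon_R\gtrapprox1$, that is, $R\gtrapprox R_n$.

(iii) The range of (ii) has just been treated. For $\lambda\ge1$, comparison with the zero function gives $R\lessapprox1$. In the range of (i), the first alternative holds.

In the remaining range, $\lambda=\tilde\Theta(\lambda_n)$ and $\delta=\tilde\Theta(n^{-\gamma_L})$. If $\epsilon_R^2\le\delta$, then (12) gives the first alternative. Otherwise (12) gives
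$$(R/R_n)^\kappa\lessapprox\min\{1,(R/R_n)^\tau\}.$$
As $\tau>\kappa$, this forces $R=\tilde\Theta(R_n)$, and so $\lambda R^\kappa\gtrapprox1$. By (11), $\langle\xi,u\rangle_n\gtrapprox1$. Cauchy–Schwarz gives $\|u\|_n\gtrapprox1$. ∎

For Corollary 6, the exceptional event contributes $O(n^{-1/2}\log^2n)$ to the expectations, which is negligible. The upper bounds therefore follow from (i). For the first lower bound, apply Theorem 3(ii) at the radius given by (i). For the second, apply it at the radius of the first alternative in (iii). Either alternative then gives $\mathcal E\gtrapprox n^{-\gamma_L}$, for all $\lambda$ at once. ∎

### B.3 Proof of Theorem 7

(i) Let $\delta=\delta_\lambda$ and $R_1=(3\Lambda_0)^{1/\kappa}\delta^{-\Gamma}$. Let $\theta$ minimize (2) over the ball $\|\theta\|_2^2\le(L+1)R_1^\kappa$. By Section 2.1, $f=g_\theta$ minimizes $\mathcal L_\lambda$ over $\mathcal G_L(R_1)$, and $\|\theta\|_2^2=(L+1)\rho_L(f)^\kappa$. In particular $f$ is efficient.

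Since $g_\delta\in\mathcal G_L(R_1)$, inequality (12) applies. For large $b$,
$$\epsilon_{R_1}^2\le(3\Lambda_0)^{\tau/\kappa}\delta_*\le\delta.$$
Thus $\frac12\|u\|_n^2+\lambda R^\kappa\le2\Lambda_0\delta<\lambda R_1^\kappa$. So $\theta$ is interior to the ball and is a local minimizer. By (8), $\mathcal E(f)\lessapprox\delta$.

(ii) *Step 1: functions that fit part of the noise.* Let $\psi$ be a smooth tensor-product bump supported in $(0,1)^D$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^D$. For dyadic $N$ with $\log^2n\le N^D\le n/\log^2n$, put
$$e_N=(N^D/n)^{1/2},\qquad W_k=\sum_i\xi_i\psi(NX_i-k),\qquad v_N=e_N\sum_k\mathrm{sign}(W_k)\,\psi(N\cdot-k).$$
With high probability, each cube on which a bump equals one contains at least $cn/N^D$ inputs. Given such inputs, the $N^D$ variables $W_k$ are independent Gaussians with variance at least $cn/N^D$. By Hoeffding's inequality, a fixed fraction of them exceed their standard deviation in absolute value. So with high probability, for all these $N$,
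$$\langle\xi,v_N\rangle_n\ge c_1e_N^2,\qquad\|v_N\|_\infty\le e_N,\qquad\rho_L(v_N)\lessapprox N^se_N=R_ne_N^{2/\tau}.$$
The last bound is Lemma 2.

*Step 2: large norms.* Let $R_0=R_*\log^an$, where $a$ is a large constant. Suppose $f$ is efficient and $R>R_0$. By Step 1 and (4), we can choose $N$ with $e_N\gtrapprox\epsilon_R$ such that $g=g_{\delta_*}+(c_1/2)v_N$ has $\rho_L(g)<R$. The logarithmic factor in $e_N\gtrapprox\epsilon_R$ does not depend on $a$. By (10),
$$\|Y-g\|_n^2\le\|\xi\|_n^2+C\delta_*\log^Cn-\tfrac12c_1^2e_N^2\le\|\xi\|_n^2-\tfrac14c_1^2e_N^2,$$
since $\epsilon_R^2\ge\delta_*\log^{a\tau}n$. Efficiency gives $\|Y-\bar f\|_n\le\|Y-g\|_n$, so $\langle\xi,u\rangle_n\gtrapprox\epsilon_R^2$. By (7), $\|u\|_n^2\gtrapprox\epsilon_R^2\ge\delta_*$.

*Step 3: small norms.* Take $f^*$ from Theorem 3(ii) at the radius $R_0$. If $R\le R_0$, then $\|u\|_{L^2(P_X)}^2\gtrapprox R_0^{-1/\Gamma}\gtrapprox\delta_*$. ∎

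## Appendix C. Approximation Results

For a set $\mathcal Z$ of functions, write $\rho_\ell(\mathcal Z)\le R$ if each finite subset can be approximated uniformly, to any accuracy, within $RU_\ell$ for a single ladder. Mixing the measures of $k$ ladders loses a factor $\sqrt k$ per layer, so
$$\rho_\ell(\mathcal Z_1\cup\dots\cup\mathcal Z_k)\le k^{\ell/2}\max_i\rho_\ell(\mathcal Z_i).\tag{13}$$
The next lemma collects known ridge representations (Bach, 2017; Ongie et al., 2020; Mao et al., 2024).

**Lemma 12.**

(a) *The unit ball of the Sobolev space $W^{(d+3)/2,2}(\mathbb R^d)$, restricted to $I^d$, has $\rho_1\le C$.*

(b) *Let $\Psi\in C_c^\infty(\mathbb R^r)$ and $\rho_\ell(\mathcal Z)\le R$ with $R\ge1$. Every convex combination of functions $\Psi(z_1,\dots,z_r)$ with $z_i\in\mathcal Z$ has $\rho_{\ell+1}\le C_\Psi R$.*

*Proof.* (a) By density, take $g\in C_c^\infty$. Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}g_\omega(\omega\cdot x)\,d\omega$, where $\hat g_\omega(t)=c|t|^{d-1}\hat g(t\omega)$. Plancherel's theorem gives $\int\|g_\omega\|_{W^{2,2}}^2d\omega\le C$. For $|t|\le\sqrt d$,
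$$g_\omega(t)=g_\omega(-\sqrt d)\,\eta(1)+g_\omega'(-\sqrt d)\,\eta(t+\sqrt d)+\int_{-\sqrt d}^{\sqrt d}g_\omega''(b)\,\eta(t-b)\,db.$$
So $g/C$ has the form (5) for a measure that does not depend on $g$. Discretize this measure.

(b) Adding a dummy variable, assume that $r$ is odd. Radon inversion gives $\Psi(y)=\int\Psi_\omega(\omega\cdot y)\,d\omega$. Here $\Psi_\omega$ is a multiple of a derivative of the Radon transform, so it is smooth and compactly supported. Hence
$$\Psi(y)=\iint\Psi_\omega''(b)\,\eta(\omega\cdot y-b)\,db\,d\omega\qquad\text{for all }y\in\mathbb R^r.$$
This is an integral against a finite, compactly supported measure. By (13) and the convexity of $U_\ell$, the functions $\omega\cdot(z_1,\dots,z_r)-b$ that occur form a set with $\rho_\ell\le CR$. Discretize and apply (5) with $a=\pm1$. ∎

### C.1 Proof of Lemma 2

Only indices with $|k_i|\le CN$ matter. Let $M=N^{4/(d+3)}\le N$. Group the indices into blocks $B_m=\{k:\lfloor Mk/N\rfloor=m\}$, each of size at most $(2N/M)^d$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ such that $\chi(Mx-m)=1$ on the support of every term with $k\in B_m$.

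With independent random signs $\varepsilon_{i,j}$, $|j|\le CN$, set
$$u_i(x)=\sum_j\varepsilon_{i,j}\psi_i(Nx_i-j),\qquad Z_m=\sum_{k\in B_m}c_k\prod_i\varepsilon_{i,k_i},\qquad v(x)=\sum_mZ_m\chi(Mx-m).$$
The products of signs are orthonormal, so $T=\mathbb E[v\,u_1\cdots u_d]$. Let $Z=\max_m|Z_m|$. Bonami's inequality $\|Z_m\|_{L^t}\le t^{d/2}\|Z_m\|_{L^2}$, with $t=2+\log N$, gives
$$\mathbb EZ\le C(N/M)^{d/2}\log^{d/2}(2N).$$

The functions $u_i$ and $v/Z$ are bounded by $C$. Moreover,
$$\|u_i\|_{W^{2,2}(\mathbb R)}\le CN^2,\qquad\|v/Z\|_{W^{(d+3)/2,2}(\mathbb R^d)}\le CM^{(d+3)/2}=CN^2.$$
By Lemma 12(a) and (13), the set of all these functions, over all signs, has $\rho_1\le CN^2$.

Let $\Psi\in C_c^\infty$ equal the product of its arguments on $[-C,C]^{d+1}$. Then $T=\mathbb E[Z\,\Psi(v/Z,u_1,\dots,u_d)]$, and Lemma 12(b) gives $\rho_2(T)\le CN^2\,\mathbb EZ$. Finally, $N^2(N/M)^{d/2}=N^{s_d}$. ∎

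### C.2 Proof of Theorem 3(i)

Extend $h\in H^a_F(I^d)$ to $\mathbb R^d$, and expand it in sufficiently smooth, compactly supported tensor-product wavelets. Level $j$ is $C2^{-ja}$ times a sum of at most $2^d$ patterns as in Lemma 2, with $N=2^j$. Truncating the expansion and using (4) gives $\tilde h$ with
$$\|\tilde h-h\|_\infty\le t,\qquad\rho_2(\tilde h)\le C\max\{1,t^{1-s_d/a}\}\log^C(2/t).$$
Apply this to each $h_j$ with accuracy $\delta$, and to each piece $f_t$ with accuracy $\sqrt\delta$. Put $z_j=x_{d_j}-\tilde h_j(x_{-d_j})$.

Choose a nonnegative $\phi\in C_c^\infty((1/2,2))$ with $\sum_{k\in\mathbb Z}\phi(2^ky)=1$ for $y>0$. Let $H$ be the sum of the $O(\log(2/\delta))$ terms that do not vanish on $[\delta,F+2]$. All of them have $2^k\le2/\delta$. Define
$$g_\delta=\sum_t\tilde f_t\prod_jH(t_jz_j).$$
At each point at most one summand is nonzero, so $|g_\delta|\le F+1$. Also $|g_\delta-f^*|\le\sqrt\delta$ outside $\bigcup_j\{|x_{d_j}-h_j|\le2\delta\}$, a set of volume at most $4J\delta$.

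Expanding $H$ writes $g_\delta$ as a sum of $O(\log^J(2/\delta))$ terms $\Psi(\tilde f_t,2^{k_1}t_1z_1,\dots,2^{k_J}t_Jz_J)$, with one fixed $\Psi\in C_c^\infty$. Every argument has $\rho_2\le C\delta^{-\Gamma}\log^C(2/\delta)$. Now (13), Lemma 12(b) and (4) bound $\rho_3(g_\delta)$, and hence $\rho_L(g_\delta)$. ∎

### C.3 Proof of Theorem 3(ii)

For Lebesgue measure and $d\ge3$, Lemma 1 gives
$$\log\mathcal N(t,\mathcal G_L(R),L^2(I^d))\le C(R/t)^{d/s_d}\log^C(2+R/t).\tag{14}$$
This also holds after truncation. Below, $b$ is a large constant.

*Case $\Gamma=1$.* Take $f^*=\mathbf 1\{x_D>1/2\}$. The function $\bar f$ is $R$-Lipschitz. On each vertical line, it therefore differs from $f^*$ by at least $1/4$ on an interval of length $1/(4R)$.

*Case $\Gamma=(s-\beta)/(2\beta)$.* Let $t=R^{-1/(2\Gamma)}\log^{-b}R$. For large $R$, the right side of (14) is $o(t^{-D/\beta})$. But $H_F^\beta(I^D)$ has entropy at least $ct^{-D/\beta}$ at radius $2t$. So some member of $H_F^\beta(I^D)$ is at distance more than $t$ from every $\bar f$.

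*Case $\Gamma=s_d/\alpha>1$, where $d=D-1$.* By Assumption 1, $d\ge3$. Let $N=\lceil R^{1/s_d}\log^bR\rceil$. Let $\varphi\ge0$ be a smooth bump in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. For $\omega\in\{0,1\}^{N^d}$ and small $c_0$, the function
$$f_\omega(x)=\mathbf 1\Bigl\{x_D<\tfrac12+c_0N^{-\alpha}\sum_k\omega_k\varphi(Nx_{-D}-k)\Bigr\}$$
belongs to $\mathcal F_{\alpha,\beta}$. At each height in $(1/2,1/2+c_0N^{-\alpha})$, its horizontal slice equals $\omega_k$ on the $k$-th inner cube.

Suppose that each $f_\omega$ is within squared distance $c_1c_0N^{-\alpha}$ of some $\bar f$ with $f\in\mathcal G_L(R)$. Then at one of these heights, the two slices are within squared distance $c_1$. The slice of $f$ belongs to $\mathcal G_L(\sqrt2R)$ in $d$ variables.

Let $\omega$ run over a Varshamov–Gilbert code. For small $c_1$, we obtain $e^{cN^d}$ truncated slices at mutual distance at least $c$. By (14), $N^d\le CR^{d/s_d}\log^CR$, which is false for large $b$ and $R$. So some $f_\omega$ has squared error at least $cN^{-\alpha}\ge cR^{-1/\Gamma}\log^{-C}R$.

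Bounded values of $R$ follow by monotonicity. ∎

## Appendix D. Proof of Theorem 4

Random inputs contain pairs that are far closer than the typical spacing $1/N_0$, where $N_0=n^{1/D}$. We treat each scale of separation in turn.

*Step 1: sorting the inputs.* Let $r_i=\min\{1/N_0,\min_{j\ne i}\|X_i-X_j\|_\infty\}$. Since $s\ge5/2$, all $r_i$ are at least $1/R_n$ except with probability $Cn^{2-s}\le Cn^{-1/2}$. For dyadic $a\ge1$, put
$$r=\frac1{aN_0},\qquad N=\lceil N_0/a\rceil,\qquad S_a=\{i:r\le r_i<2r\}.$$
Only $O(\log n)$ of these sets are nonempty, and they have $1/r\le2R_n$.

We claim that, with high probability, each grid cube $Q$ of side $1/N$ contains at most $C\log^2n$ points of $S_a$. For $a=1$ this follows from (6).

For $a\ge2$, each point of $S_a$ has a neighbor within $2r$. By (6), no point has more than $C\log n$ such neighbors. A violation would thus give $k=\lceil\log n\rceil$ disjoint pairs $(i,j)$ with $X_i\in Q$ and $\|X_i-X_j\|_\infty<2r$. One pair has this property with probability at most $CN^{-D}r^D\le Cn^{-2}$. So $k$ such pairs exist with probability at most $C^k/k!$, which is smaller than every power of $1/n$. A union bound proves the claim.

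*Step 2: interpolating one group.* Split $S_a$ into $O(\log^2n)$ groups. Within a group, the points lie in distinct grid cubes whose indices $k(i)$ are congruent modulo 3.

Choose smooth tensor-product bumps $\psi_0,\psi$ with values in $[0,1]$ and supports in $(-1,2)^D$. Let $\psi_0=1$ on $I^D$, and let $\psi=1$ on the support of $\psi_0$. Summing over the group, define
$$v_0=\sum_iy_i\,\psi_0(Nx-k(i)),\qquad v_l=\sum_i(x_l-X_{i,l})\,\psi(Nx-k(i))\quad(1\le l\le D).$$
Take $\varphi\in C_c^\infty((-1,1))$ with $\varphi(0)=1$, and put $f=v_0\prod_{l\ge1}\varphi(v_l/r)$.

Then $f(X_i)=y_i$ on the group. If $f(x)\ne0$, then $\|x-X_i\|_\infty<r\le r_i$ for some $i$ in the group. So $f$ vanishes at all other inputs.

*Step 3: the norm.* The function $v_0$ is a pattern as in Lemma 2, and $Nv_l$ is a sum of two patterns. By Lemmas 2 and 12(b),
$$\rho_3(f)\lessapprox N^s+\frac{N^{s-1}}r\le C\Bigl(N_0^s+a^{2-s}N_0^s+\frac1r\Bigr)\le CR_n .$$
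Summing over the $O(\log^3n)$ groups and using (4) proves the theorem. ∎

## Appendix E. Proof of Lemma 1

In this appendix, $\Lambda$ denotes a factor $C(AK)^C$ that may change from line to line. We may replace $\nu$ by its average with Lebesgue measure. All norms $\|\cdot\|_q$ refer to $\nu$.

### E.1 Preparation

Let $V_j$ be the space of functions that are affine on each dyadic cube of side $2^{-j}$. Let $S_j$ be the orthogonal projection onto $V_j$ for Lebesgue measure. Set $\Delta_0=S_0$, $\Delta_j=S_j-S_{j-1}$ for $1\le j\le K$, and $\Delta_{K+1}=\mathrm{Id}-S_K$. On each cube, $|S_jf|$ is at most $C$ times the Lebesgue average of $|f|$. Hence each $\Delta_j$ has norm at most $\Lambda$ on every $L^q(\nu)$.

**Lemma 13.** *Every $f\in U_\ell\cup\eta(U_\ell)$ satisfies $\|\Delta_jf\|_1\le\Lambda4^{-j}$ and $\|\Delta_jf\|_2\le\Lambda2^{-3j/2}$ for $0\le j\le K+1$.*

*Proof.* We have $\eta(\varphi_1-\varphi_2)=\max\{\varphi_1,\varphi_2\}-\varphi_2$. By induction, $f$ is a difference of two convex 1-Lipschitz functions on $\mathbb R^d$. It is also bounded by $C$ on $I^d$.

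Let $\varphi$ be one of these convex functions, and let $Q$ be a cube of side $h$ and center $x$. The cube lies in the convex hull of the points $x\pm dh\,e_i$. So on $Q$, the function $\varphi$ differs from a supporting affine function at $x$ by at most
$$\sum_i\bigl[\varphi(x+dh\,e_i)+\varphi(x-dh\,e_i)-2\varphi(x)\bigr].$$
The $i$-th term telescopes along each row of cubes in direction $e_i$, with sum at most $Ch$. Thus $\sum_Q\sup_Q|f-S_jf|\le Ch^{2-d}$ for $h=2^{-j}$. Since $\nu(Q)\le Ah^d$ for $j\le K$, the $L^1$ bound follows. Combining it with $\|\Delta_jf\|_\infty\le C2^{-j}$ gives the $L^2$ bound. ∎

**Lemma 14.** *Let $v$ be a finitely supported random vector in a Hilbert space with $\|v\|\le r$, and let $k\ge1$. There are at most $Ck\log(2k)$ values of $v$ whose span $W$ satisfies $\mathrm{dist}(\mathbb E[av],W)\le r/\sqrt k$ for every random variable $a$ with $\mathbb Ea^2\le1$.*

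*Proof.* Rudelson and Vershynin (2007, Theorem 3.1) prove the following. If $\|y\|\le M$ and $\|\mathbb E\,y\otimes y\|\le1$, then $N\ge2$ independent copies satisfy
$$\mathbb E\Bigl\|\frac1N\sum_iy_i\otimes y_i-\mathbb E\,y\otimes y\Bigr\|\le CM\sqrt{\frac{\log N}N}$$
whenever the right side is less than one.

Let $\Sigma=\mathbb E\,v\otimes v$. Apply this result to $y=(\Sigma+r^2/k)^{-1/2}v$, with $M=\sqrt k$. Some sample of size $Ck\log(2k)$ has deviation at most $1/2$. A unit vector $x$ orthogonal to the sampled values of $v$ then satisfies $\langle\Sigma x,x\rangle\le\frac12(\langle\Sigma x,x\rangle+r^2/k)$. So $|\langle\mathbb E[av],x\rangle|\le\langle\Sigma x,x\rangle^{1/2}\le r/\sqrt k$. ∎

### E.2 Induction over the Layers

Put
$$\zeta=\frac6{d+3}\le1,\qquad w=2^{-K\zeta},\qquad q=\frac{2d}{d-3}\in(2,\infty].$$
Call a set of functions *tame* if, for each dyadic $k\in[1,m]$, it splits into $e^{\Lambda k}$ parts such that every difference within a part has the form $u_1+u_2$ with
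$$\|u_1\|_q\le\Lambda k^{-(d+3)/(2d)},\qquad\|u_2\|_2\le\Lambda wk^{-1/2}.\tag{15}$$

We claim that the ladders of depth $\ell$ split into $e^{\Lambda m}$ classes, such that the union of $U_\ell$ over each class is tame. Taking $\ell=L$ and $k=m$ then proves Lemma 1, because $wm^{-1/2}=m^{-s_d/d}$ and $s_d\le(d+3)/2$.

The claim holds for $\ell=0$, since $U_0$ is bounded and finite-dimensional. Fix a class of depth $\ell$, with tame union $\mathcal Z$. We subdivide its extensions by one layer.

*Step 1: the activation.* Let $z,z'$ lie in one part of $\mathcal Z$, and put $u=\Delta_j(\eta(z)-\eta(z'))$. Since $\eta$ is a pointwise contraction and $\Delta_j$ is bounded, $u=u_1+u_2$ with the bounds (15).

Where $|u_1|\le|u_2|$, we have $|u|\le2|u_2|$. Elsewhere $|u|\le2|u_1|$, and there we use Lemma 13 with the inequality $\|v\|_2\le\|v\|_1^{3/(d+3)}\|v\|_q^{d/(d+3)}$. Together these give
$$\|u\|_2\le\Lambda(2^{-j\zeta}+w)k^{-1/2}\le\Lambda2^{-j\zeta}k^{-1/2}.$$

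Choose a representative of each part and telescope over dyadic $i\le m$:
$$\Delta_j\eta(z)=\sum_iv_{j,i}(z)+v_j'(z).$$
Here $v_{j,i}$ takes at most $e^{\Lambda i}$ values. By the preceding bound and Lemma 13,
$$\|v_{j,i}(z)\|_2\le\Lambda\min\{2^{-3j/2},2^{-j\zeta}i^{-1/2}\},\qquad\|v_j'(z)\|_2\le\Lambda2^{-j\zeta}m^{-1/2}.$$

*Step 2: the new classes.* Given $\pi_{\ell+1}$, apply Lemma 14 to $v_{j,i}(z)$ with $z\sim\pi_{\ell+1}$ and parameter $\min\{k,m/i\}$. Do this for all $j$ and all dyadic $i,k\le m$.

Each application selects at most $\Lambda m/i$ vectors from a fixed set of size $e^{\Lambda i}$. So there are at most $e^{\Lambda m}$ possible lists of selections. These lists define the new classes.

Within a new class there are fixed subspaces $W_{j,k}$, of dimension at most $\Lambda k$, such that every $f\in U_{\ell+1}$ satisfies
$$\mathrm{dist}(\Delta_jf,W_{j,k})\le\Lambda\bigl(2^{-3j/2}k^{-1/2}+2^{-j\zeta}m^{-1/2}\bigr).\tag{16}$$

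*Step 3: tameness.* Fix a new class and a dyadic $k\le m$. It suffices to obtain (15) for each $\Delta_jf$ separately, and then to intersect the $K+2$ partitions.

If $2^{jd}\le k$, then $\dim V_j\le Ck$. So $e^{\Lambda k}$ parts give uniform accuracy $1/m$, which is an admissible $u_1$ because $d\ge3$.

Suppose $2^{jd}>k$. Since $\zeta\le d/2$ and $j\le K+1$,
$$2^{-j\zeta}m^{-1/2}\le2^{(K-j)(\zeta-d/2)}\,wk^{-1/2}\le Cwk^{-1/2}.$$
Cover a bounded subset of $W_{j,k}$ to accuracy $m^{-2}$. By (16), this gives $e^{\Lambda k}$ parts on which $\Delta_jf$ has $L^2$-diameter at most $\Lambda(2^{-3j/2}+w)k^{-1/2}$. If $2^{-3j/2}\le w$, this is an admissible $u_2$. This case includes $j=K+1$.

Otherwise $j\le K$. On each part, $\Delta_jf$ is within $r=\Lambda2^{-3j/2}k^{-1/2}$ of a fixed $v\in V_j$. Record the $k$ cubes on which $\Delta_jf-v$ has the largest Lebesgue $L^2$-norm, and record its values there to uniform accuracy $1/m$. This multiplies the number of parts by at most $e^{\Lambda k}$.

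On the other cubes, $|\Delta_jf-v|\le Cr(2^{jd}/k)^{1/2}$. Since $1/2-1/q=3/(2d)$, the $L^q$-norm of $\Delta_jf-v$ on those cubes is at most
$$Cr(2^{jd}/k)^{3/(2d)}\le\Lambda k^{-(d+3)/(2d)}.$$
This is an admissible $u_1$, and the induction is complete. ∎

## Appendix F. Proof of Proposition 8

*Upper bound.* The hypersurfaces are Lipschitz, so they meet $O(h^{1-D})$ cubes of side $h$. On the other cubes, $f^*$ oscillates by $O(h)$. In both norms, a histogram thus has squared bias $O(h)$ and variance $O(h^{-D}/n)$. Take $h\asymp n^{-1/(D+1)}$.

*Lower bound.* Let $r$ be the worst-case risk in Lebesgue $L^2$-norm. We may assume that $r$ is small. Define $Tf=\mathbb E\sum_if(X_i)\Upsilon_i$.

The noise contributes $\sigma^2\sum_i\mathbb E\|\Upsilon_i\|^2\le r$. The kernel of $T$ is $\sum_i\mathbb E[\Upsilon_i(x)\mid X_i=y]\,p_X(y)$, where $p_X$ is the density of $P_X$. Hence $\|T\|_{HS}^2\le Cnr$. By Jensen's inequality, $\|Tf-f\|^2\le r$ on $\mathcal F_{\alpha,\beta}$.

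The class contains $\mathbf 1\{x_D<a\cdot x_{-D}+b\}$ for $(a,b)$ near $(0,1/2)$. Its $D$-th difference in $b$, with step $\delta$, has the form
$$g_{a,b}(x)=\varphi\bigl((x_D-a\cdot x_{-D}-b)/\delta\bigr).$$
Here $\varphi$ is a fixed compactly supported step function with $|\hat\varphi(t)|^2\le C|t|^{D-1}$.

We have $\|g_{a,b}\|^2=c\delta$ and $\|Tg_{a,b}-g_{a,b}\|\le2^D\sqrt r$. Taking $\delta=Cr$ gives $\|Tg_{a,b}\|^2\ge c\delta$. For $\phi\in L^2(I^D)$, Plancherel's theorem gives
$$\iint\langle\phi,g_{a,b}\rangle^2\,db\,da\le C\int|\hat\phi(\omega)|^2\,\delta^2|\hat\varphi(\delta\omega_D)|^2|\omega_D|^{1-D}\,d\omega\le C\delta^{D+1}\|\phi\|^2.$$
Apply this to the rows of the kernel of $T$, and average over $(a,b)$. We obtain $c\delta\le C\delta^{D+1}\|T\|_{HS}^2\le C\delta^{D+1}nr$. Hence $r^{D+1}\ge c/n$. ∎
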